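# Generation outside the support: the sharp price of adaptive distributional learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula density weighting has been credited with adapting to a few relevant covariates and, in simulations, with staying inside the true support. We determine how far any conditional generator can combine these two properties. We consider uniform covariates of fixed dimension, a bounded scalar response, and a $\beta$-Hölder conditional density that depends on $s$ covariates. Put $\kappa=(s+1)/\beta$. Suppose that a generator attains the total variation rate $n^{-1/(2+\kappa)}$, up to logarithms, whenever $\kappa\ge\kappa_0$. On sufficiently large Hölder balls, its probability of generating an impossible value can decay faster than every power of $n$ if and only if $\kappa\le\kappa_0+1$. Beyond this threshold we find the optimal polynomial rate, up to logarithms. For each $\kappa_0$, one generator attains all these bounds simultaneously.

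**Keywords:** Adaptive estimation; Conditional generative learning; Copula density; Minimax lower bounds; Support; U-statistics.

**Mathematics Subject Classification (2020):** 62G07, 62C20

## 1 Introduction

A conditional generator uses $n$ observations of $(X,Y)$ to produce a response at a new covariate value. In imputation and synthetic data, it matters whether the resulting pair could have occurred at all. We call the probability of producing an impossible pair the *leakage* of the generator.

Anonymous (n.d.) generates responses by weighting their marginal distribution with a learned copula density. That paper states that the method adapts when few covariates are relevant. It also reports that, unlike two competitors, the method stayed inside the true support in simulations. We ask how far this observation can be turned into a guarantee while the adaptivity is kept.

Related work falls into three groups. The first studies the accuracy of conditional distribution estimators (Li et al., 2021; Tang and Yang, 2025; Lang et al., 2026; Park et al., 2026). A total variation bound controls leakage only at the estimation rate, and Kolmogorov or Wasserstein bounds do not control it. The second group estimates supports by thresholding (Cuevas and Fraiman, 1997). The closest work here is Patschkowski and Rohde (2016), who adapt to regions of low density and recover the support under a margin condition. We impose no condition on the zero set. The third group studies invalid generation. Hanneke et al. (2018) reduce it with a validity oracle, and Kalai and Vempala (2024) show that calibration forces it in a model of arbitrary facts. In our model it is forced by adaptation, and it becomes negligible when the complexity of the target is known. To our knowledge, this trade-off has not been determined before.

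We obtain three results for uniform covariates of fixed dimension and a Hölder conditional density on a bounded interval. First, accuracy on one smooth family of copula densities, involving a single covariate, forces polynomial leakage on sufficiently complex classes. A version in Kolmogorov distance also covers hot deck imputation. Second, under total variation loss, adaptation is compatible with negligible leakage exactly when the ratio of effective dimension to smoothness ranges over an interval of length at most one. Third, for longer intervals we find the optimal leakage up to logarithms. It is never larger in order than the squared estimation rate, again up to logarithms.

Our approach draws on the link between testing and adaptive confidence sets (Robins and van der Vaart, 2006; Bull and Nickl, 2013; Carpentier, 2013). Moment matching and estimation of even powers follow Lepski et al. (1999), and the comparison of pilot estimators follows Goldenshluger and Lepski (2011).

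Section 2 defines the problem and the optimal exponent. Section 3 gives the lower bounds, Section 4 the matching generator, and Section 5 examples. All proofs are in the supplemental material (SM).

## 2 Conditional generation and leakage

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)\in[0,1]^d\times[0,1]$, with $d$ fixed. Write $\rho_0=f_{(X,Y)}/(f_Xf_Y)$ for the copula density. Let $\mathcal H^\beta(B)$ be the Hölder ball of radius $B$ on $[0,1]^{d+1}$, defined with derivatives up to order $\lceil\beta\rceil-1$.

**Condition 2.1** *(i) $X$ is uniform on $[0,1]^d$. (ii) The conditional density $f(x,y)=\rho_0(x,y)f_Y(y)$ belongs to $\mathcal H^\beta(B)$. (iii) $f$ depends only on $y$ and on an unknown set of $s$ covariates, where $1\le s\le d$.*

Denote this class by $\mathcal F(\beta,s,B)$, and call $\kappa=(s+1)/\beta$ its *index*. By (i), $f$ is also the joint density.

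A generator is a data-dependent Markov kernel $\widehat G_x$. With $G_x(dy)=f(x,y)\,dy$, its risk and leakage are

$$
R_n(f)=\mathrm E\int\|\widehat G_x-G_x\|_{\rm TV}\,dx,\qquad 
\Lambda_n(f)=\mathrm E\int\widehat G_x\{y:f(x,y)=0\}\,dx .
$$

The notation $\widetilde O$ hides constants and powers of $\log n$, which may depend on the class. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$.

For $\kappa_0>0$, a sequence of generators is *$\kappa_0$-adaptive* if it attains the usual nonparametric rate

$$
\sup_{f\in\mathcal F(\beta,s,B)}R_n(f)=\widetilde O\big(n^{-1/(2+\kappa)}\big)
$$

on every class of index $\kappa\ge\kappa_0$.

We now define the leakage exponent for $\kappa>\kappa_0+1$. For $p\ge\kappa_0$ and $q\ge1+p$, put $u=q-1-p$ and

$$
w(p,q)=\max_{k\in\{0,2,4,\dots\}}\min\Big\{\frac{k(1+u)}p,\ \frac{q-ku}2\Big\}.\tag{1}
$$

Then set

$$
\lambda(\kappa_0,\kappa)=\min_{p\ge\kappa_0,\ 1+p\le q\le\kappa}\frac{1+w(p,q)}{2+p}.\tag{2}
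$$

Here $p$ determines a low density level, $q$ determines the size of holes hidden at that level, and $k$ is the number of nearby observations used to detect them.

**Lemma 2.1** *Let $\kappa>\kappa_0+1$. The minimum in (2) is attained at a point with $u>0$, and $\lambda(\kappa_0,\kappa)\ge2/(2+\kappa)$. If $\kappa_0\le1$ or $\kappa\ge2+2\kappa_0$, then*

$$
\lambda(\kappa_0,\kappa)=1-\frac{\kappa}{\max\{4+2\kappa_0,\ 2+\kappa\}}.\tag{3}
$$

## 3 Lower bounds on leakage

Fix $\chi\in C^\infty[0,1]$ with $|\chi|\le1$, $\int\chi=0$ and $\chi=1$ on $[0,1/4]$. Define

$$
g_t(x,y)=1-(1-t)\chi(x_1)\chi(y),\qquad 0\le t\le1 .
$$

These copula densities are infinitely smooth and involve one covariate.

**Theorem 3.1** *Fix $\beta>0$ and $1\le s\le d$, and let $\kappa=(s+1)/\beta$. There are $B_0,c>0$ such that the following holds for large $n$. If a generator satisfies $\sup_tR_n(g_t)\le\epsilon\le cn^{-1/(1+\kappa)}$, then*

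$$
\sup_{f\in\mathcal F(\beta,s,B_0)}\Lambda_n(f)\ge\frac cn\,\max\big\{\epsilon,\ n^{-2/(2+\kappa)}\big\}^{-\kappa/2}.
$$

*If Kolmogorov distance replaces total variation in $R_n$, the same statement holds with $\kappa=s/\beta$.*

Theorem 3.1 places no restriction on the generator. Its second statement uses the distance in Theorem 4.1 of Anonymous (n.d.). It shows that any rate $n^{-b}$ on the family $g_t$ forces polynomial leakage once $s/\beta>1/b-1$, even if only observed responses are generated.

Accuracy on rougher densities can force more leakage, because their small oscillations can conceal holes.

**Theorem 3.2** *Let $\kappa=(s+1)/\beta>\kappa_0+1$ and $B\ge B_0(\beta,d)$. Every $\kappa_0$-adaptive generator satisfies, for some $C$ and all large $n$,*

$$
\sup_{f\in\mathcal F(\beta,s,B)}\Lambda_n(f)\ge(\log n)^{-C}\,n^{-\lambda(\kappa_0,\kappa)} .
$$

Both proofs use distributions with uniform marginals, so $f=\rho_0$ and knowledge of the marginals does not help. The leakage occurs on open sets where $f$ vanishes, and hence outside the closed support.

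## 4 Adaptive generation with minimal leakage

The matching generator has three steps, which are specified in Section S3 of the SM.

**Step 1.** For each candidate smoothness and set of covariates, compute a piecewise polynomial density estimate.

**Step 2.** On each level set of the estimate, compare local polynomial fits at successive resolutions. Where observations are plentiful, check the differences pointwise. Where they are sparse, check estimates of integrated even powers of the differences.

**Step 3.** Select the accepted candidate of smallest index. Remove the low-density points that were not certified, and normalize in $y$.

**Theorem 4.1** *For every $\kappa_0>0$ there is a $\kappa_0$-adaptive generator, depending only on $d$ and $\kappa_0$, with the following properties on every class $\mathcal F(\beta,s,B)$ of index $\kappa\ge\kappa_0$.*

*(i) If $\kappa\le\kappa_0+1$, then $\sup_f\Lambda_n(f)$ is negligible.*

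*(ii) If $\kappa>\kappa_0+1$, then $\sup_f\Lambda_n(f)=\widetilde O(n^{-\lambda(\kappa_0,\kappa)})$.*

Theorems 3.2 and 4.1 match for all $\kappa\ge\kappa_0>0$. Taking $\kappa_0=\kappa$ shows that a known index permits the usual estimation rate with negligible leakage. The polynomial leakage is therefore entirely a price of adaptation.

## 5 Examples

Take $\beta=2$, and require the rate $\widetilde O(n^{-1/3})$ when one covariate is relevant. Theorem 3.1 and Theorem 4.1 with $\kappa_0=1$ give the following rates, up to logarithms.

| Relevant covariates | Estimation rate | Optimal leakage |
|---|---|---|
| $s\le3$ | $n^{-2/(s+5)}$ | negligible |
| $s=4$ | $n^{-2/9}$ | $n^{-7/12}$ |
| $s=5$ | $n^{-1/5}$ | $n^{-1/2}$ |
| $s=6$ | $n^{-2/11}$ | $n^{-5/12}$ |
| $s\ge7$ | $n^{-2/(s+5)}$ | $n^{-4/(s+5)}$ |

For any known $\beta$, adaptation to one relevant covariate is compatible with negligible leakage exactly when $s\le\beta+1$.

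If a generator adapts to every class, we may let $\kappa_0\downarrow0$ in Theorem 3.2. Whenever $\beta<s+1$, its worst-case leakage is then at least
$$n^{-\max\{1-\kappa/4,\ 2/(2+\kappa)\}-o(1)}.$$

Formula (3) does not hold for all parameters. For example, $w(4,6)=1$ gives $\lambda(4,6)\le1/3$, whereas (3) would give $1/2$.

## 6 Discussion

In the model studied here, the support behavior observed for copula density weighting cannot be guaranteed uniformly together with wide adaptivity. A suitably trimmed generator attains the best possible guarantee.

The lower bounds extend to every larger model. The upper bound assumes uniform covariates and fixed $d$, and it makes no claim about computational efficiency. We have not optimized logarithmic factors or proved that the Kolmogorov version of Theorem 3.1 is sharp.

## References

Anonymous. Distributional learning via deep copula density weighting. Manuscript, n.d.

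A. D. Bull and R. Nickl. Adaptive confidence sets in $L^2$. *Probability Theory and Related Fields*, 156:889–919, 2013.

A. Carpentier. Honest and adaptive confidence sets in $L_p$. *Electronic Journal of Statistics*, 7:2875–2923, 2013.

A. Cuevas and R. Fraiman. A plug-in approach to support estimation. *The Annals of Statistics*, 25:2300–2312, 1997.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *The Annals of Statistics*, 39:1608–1632, 2011.

S. Hanneke, A. T. Kalai, G. Kamath, and C. Tzamos. Actively avoiding nonsense in generative models. In *Conference on Learning Theory*, 2018.

A. T. Kalai and S. S. Vempala. Calibrated language models must hallucinate. In *Symposium on Theory of Computing*, 2024.

J. Lang, Y. Liu, and J. Qin. Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664, 2026.

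O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

M. Li, M. Neykov, and S. Balakrishnan. Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095, 2021.

S. Park, K.-S. Moon, and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

T. Patschkowski and A. Rohde. Adaptation to lowest density regions with application to support recovery. *The Annals of Statistics*, 44:255–287, 2016.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *The Annals of Statistics*, 34:229–253, 2006.

R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

# Supplemental Material

Throughout, $n$ is large and $L=\log n$. The constants $c,C>0$ may change from line to line and do not depend on $n$ or on the member of the class. We write $|\cdot|$ for both volume and cardinality.

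## S1 Proof of Lemma 2.1

For $k\ge pq/2$, the second entry in (1) is the smaller one, and it is nonincreasing in $k$. Thus only $k\le pq/2+2$ matter. It follows that $w$ is Lipschitz on bounded subsets of its domain, and the minimum in (2) is attained.

Since $0\le w\le\max\{0,q/2-u\}$, we have

$$
\frac{1+w}{2+p}\le\max\Big\{\frac1{2+p},\ 1-\frac q{4+2p}\Big\}.\tag{S1}
$$

If $u=0$, then $w=q/2$ and the objective equals $1-q/(2+2q)\ge1-\kappa/(2+2\kappa)$. By (S1), its value at $(\kappa_0,\kappa)$ is strictly smaller. Hence every minimizer has $u>0$.

Taking $q=\kappa$ and $p=\max\{\kappa_0,\kappa/2-1\}$ in (S1) shows that $\lambda$ is at most the right side of (3).

For the remaining claims, fix a feasible $(p,q)$. It suffices to show that $(1+w)/(2+p)\ge1-q/b$ in two cases:

- (a) $b=2+q$;
- (b) $b=4+2\kappa_0\le6$ and $q<4$.

Put $v=(2+p)(1-q/b)-1$. We must show $w\ge v$, and may assume $v>0$. Let $k\ge2$ be the least even integer with $k(1+u)/p\ge v$. It remains to check $(q-ku)/2\ge v$, which rearranges to

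$$
(k-2)u\le q(4+2p-b)/b.\tag{S2}
$$

In case (a), the right side is $qv$, while $(k-2)u\le pvu/(1+u)\le qv$.

In case (b), the right side is nonnegative, so (S2) holds if $k=2$. Since $p\le q-1$,

$$
pv\le q(q-1)(5-q)/6\le2q/3<8/3 .
$$

Thus $k>2$ forces $k=4$, $q>3$ and $u<1/3$, and therefore $p>5/3$. The right side of (S2) then exceeds $2/3>2u$. ∎

## S2 Proofs of the lower bounds

Consider the box $\{x_1,\dots,x_s,y\le1/4\}$, on which $g_t=t$. Divide each of the sides $x_1,\dots,x_s$ into $N$ equal parts. For total variation, also divide the $y$ side into $N$ parts. For Kolmogorov distance, leave it whole. This gives $K=N^{s+1}$ or $K=N^s$ cells $Q$, respectively.

Fix $\omega\in C_c^\infty(0,1)$ with $|\omega|\le1$, $\int\omega=0$ and $\omega=1$ on $(1/4,1/2)$. Let $\phi_Q$ be the product of $s+1$ copies of $\omega$, rescaled to $Q$. Let $Q^\circ$ be the corresponding rescaling of $(1/4,1/2)^{s+1}$. For $\sigma\in[-1,1]^K$, put

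$$
f_\sigma=g_t+t\sum_Q\sigma_Q\phi_Q .
$$

This is a density with uniform marginals. It vanishes on $Q^\circ$ when $\sigma_Q=-1$. For each fixed $\gamma>0$, disjointness of the supports gives

$$
\|f_\sigma\|_{\mathcal H^\gamma}\le C_\gamma\big(1+tN^\gamma\max_Q|\sigma_Q|\big).\tag{S3}
$$

Below, *error* means the integral over $x$ of the relevant distance between $\widehat G_x$ and $G_x$.

**Lemma S1** *For each even $k\ge0$ there is $c>0$ with the following property. Let $t,a\in(0,1]$ and $\mu=nt/K\le c$. Suppose that the error is at most $ct$ with probability at least $7/8$ under every $f_\sigma$ with $\max|\sigma_Q|\le a$. If $k=0$, suppose this only under $g_t$. Then, for some $\sigma\in[-1,1]^K$,*

$$
\Lambda_n(f_\sigma)\ge ct\min\big\{a^k,\ \mu^{-(k+2)/2}K^{-1/2}\big\}.
$$

**Proof.** Observe a Poisson process of intensity $2nf_\sigma$, and run the generator on $n$ randomly chosen points. If there are fewer than $n$ points, use the zero measure. This does not increase leakage.

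*Two priors.* Let $\nu_0$ be uniform on $k+1$ equally spaced nodes $b_i$ spanning $[-a/2,a/2]$, with the single node $0$ if $k=0$. Let $l_i$ be their Lagrange polynomials, and put

$$
\Delta=\tfrac12(\delta_{-1}+\delta_1)-\sum_i\tfrac12\{l_i(-1)+l_i(1)\}\delta_{b_i}.
$$

The coefficients in the sum are $O(a^{-k})$. The moments $\Delta_r$ of $\Delta$ vanish for $r\le k$ by interpolation, and for $r=k+1$ by symmetry. All higher moments are bounded by $C$. Therefore $\nu_1=\nu_0+\alpha\Delta$ is a probability measure when

$$
\alpha=c'\min\{a^k,\ \mu^{-(k+2)/2}K^{-1/2}\}
$$

and $c'$ is small. It gives mass $\alpha/2$ to $-1$. Let $P_i$ be the law of the process when the $\sigma_Q$ are independent with law $\nu_i$.

*The mixtures are close.* Relative to intensity $2ng_t$, the likelihood ratio in $Q$ is

$$
\Gamma_Q(\sigma_Q)=\prod_{Z_i\in Q}\{1+\sigma_Q\phi_Q(Z_i)\}.
$$

Under that reference law, $\mathrm E\,\Gamma_Q(b)\Gamma_Q(b')=e^{vbb'}$, where $v=2nt\int\phi_Q^2\le2\mu$. Since $0$ is a node, $\int\Gamma_Q\,d\nu_0\ge1/(k+1)$. The $\chi^2$-divergence between the two mixtures in one cell is thus at most

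$$
(k+1)\alpha^2\sum_{r\ge k+2}\frac{v^r\Delta_r^2}{r!}\le C\alpha^2\mu^{k+2}\le\frac{Cc'^2}K .
$$

The cells are independent, so $\|P_1-P_0\|_{\rm TV}\le1/4$ for small $c'$.

*Accuracy forces leakage.* Let $F$ be the union of the sets $Q^\circ$ over the empty cells, and write $\widehat G(dx,dy)=dx\,\widehat G_x(dy)$. The expected number of points in the box is at most $2\mu K$. Hence, with $P_0$-probability at least $5/8$, there are at least $n$ points, at least half the cells are empty, and the error is at most $ct$.

On this event, $|F|\ge16^{-(s+1)}/2$ and $f_\sigma\ge t/2$ on $F$. In the Kolmogorov case, every $x$-section of $F$ is an interval or is empty. In both cases, for small $c$,

$$
\widehat G(F)\ge t|F|/2-2ct\ge c''t .
$$

The inequality $\widehat G(F)\ge c''t$ therefore has $P_1$-probability at least $3/8$.

For an empty cell, $\Gamma_Q\equiv1$. Under the second prior, its posterior probability of $\sigma_Q=-1$ is consequently $\alpha/2$. The average leakage is at least $(\alpha/2)\,\mathrm E_1\widehat G(F)\ge3\alpha c''t/16$. ∎

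**Proof of Theorem 3.1.** Take $t=\max\{C\epsilon,n^{-2/(2+\kappa)}\}$ and $N=\lceil t^{-1/\beta}\rceil$. For either distance, $K\asymp t^{-\kappa}$, and $\mu\le nt^{1+\kappa}$ is small. By (S3), every $f_\sigma$ lies in $\mathcal F(\beta,s,B_0)$. For large $C$, Markov's inequality verifies the hypothesis of Lemma S1 with $k=0$. The leakage is at least $c\min\{t,\sqrt K/n\}\ge c't^{-\kappa/2}/n$. ∎

**Proof of Theorem 3.2.** Let $(p,q)$ minimize (2), so that $u>0$, and put $w=w(p,q)$. Let $k\ge0$ be the largest even integer with $k(1+u)/p\le w$. Applying (1) at $k+2$ gives $\{q-(k+2)u\}/2\le w$. Choose

$$
t=L^An^{-1/(2+p)},\qquad N=\lceil t^{-q/(s+1)}\rceil,\qquad a=t^{(1+u)/p}.
$$

Then $K\asymp t^{-q}$ and $\mu\asymp L^{A(2+p)}t^u\to0$. Since $q\le\kappa$, (S3) puts every $f_\sigma$ in $\mathcal F(\beta,s,B_0)$.

For $\gamma=(s+1)/p$ we have $taN^\gamma\le C$. Thus the densities with $\max|\sigma_Q|\le a$ lie in a fixed class of index $p\ge\kappa_0$, which does not depend on $A$. For large $A$, adaptivity makes their risk $o(t)$. Lemma S1 now gives leakage at least $L^{-C}t^{1+w}\ge L^{-C}n^{-\lambda(\kappa_0,\kappa)}$. ∎

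## S3 Construction of the generator

Level sets of a smooth function can be thin. We need kernels that reproduce polynomials while using only observations from one level set. The following lemma combines the classical maximal-volume basis argument with a leave-one-out argument.

**Lemma S2** *Let $A$ be a bounded Borel set with $0<|A|\le1/K$, and let $\mathcal V$ be an $M$-dimensional space of polynomials. There are a measurable kernel $h$ on $A\times A$ and a measurable $\theta:A\to\{1,2,4,\dots\}$ such that, for almost every $z\in A$ and every $P\in\mathcal V$,*

$$
\int h(z,z')P(z')\,dz'=P(z),\qquad\int|h(z,z')|\,dz'\le M,\qquad|h(z,\cdot)|\le\theta(z)K .
$$

*Moreover, $|\{\theta\ge v\}|\le8M/(vK)$ for $v=1,2,4,\dots$.*

**Proof.** Let $\Phi(z)\in\mathbb R^M$ list a basis of $\mathcal V$. Say that $z_1,\dots,z_N$ *represent* $z$ if $\Phi(z)=\sum c_i\Phi(z_i)$ with $\max|c_i|\le1$ and $\sum|c_i|\le M$.

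From any $N+1$ vectors in $\mathbb R^M$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. Thus, among any $N+1$ points, all but at most $M$ are represented by the others.

Let $W_1,\dots,W_N$ be independent and uniform on $A$. Call $z$ *exceptional* if they represent it with probability less than $1/2$. By symmetry and Markov's inequality, the exceptional points have volume at most $2M|A|/(N+1)$.

For any other $z$, choose the representing coefficients of least Euclidean norm. The signed measure

$$
\mathrm E\Big(\sum_ic_i\delta_{W_i}\ \Big|\ z\text{ is represented}\Big)
$$

reproduces $\mathcal V$ at $z$. It has absolute mass at most $M$ and density bounded by $2N/|A|$.

Take $N=\lfloor vK|A|/2\rfloor$. The density is then at most $vK$, and the exceptional volume is at most $4M/(vK)$. Let $\theta(z)$ be the least $v\in\{1,2,4,\dots\}$ for which $z$ is not exceptional, and use the corresponding density as $h(z,\cdot)$. ∎

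**Samples and projections.** Put $m=n/(2L+4)$. By drawing Poisson sample sizes, we obtain $\lfloor L\rfloor+2$ independent Poisson processes of intensity $mf$, except on an event of probability $e^{-cn}$. One is the *pilot sample* and one is the *checking sample*. Number the others $1,\dots,\lfloor L\rfloor$.

A *coordinate set* is a subset of $\{1,\dots,d+1\}$ that contains $d+1$. For a function $g$, let $g_U$ be its integral over the coordinates outside $U$. We regard all functions as defined on the full cube, and write $hg(z)=\int h(z,z')g(z')\,dz'$ for a kernel $h$. All polynomials have degree at most $\lceil(d+1)/\kappa_0\rceil$ in each coordinate.

Let $\Pi_{V,j}$ be the orthogonal projection onto functions of $z_V$ that are polynomial on each dyadic cube of side $2^{-j}$. These operators commute and are uniformly bounded in the supremum norm. Let $\widetilde f_{V,j}$ be the result of applying $\Pi_{V,j}$ to $m^{-1}\sum\delta_{Z_i}$, summed over the pilot sample.

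**Candidates.** A candidate is a pair $(S,\kappa')$, where $S$ is a coordinate set with $|S|\ge2$ and $\kappa'=\kappa_0+i/L$ for an integer $0\le i\le L^2$. Define

$$
\gamma=|S|/\kappa',\qquad\epsilon=m^{-1/(2+\kappa')},\qquad T=L^{11}\epsilon,\qquad J=\lceil\log_2m\rceil .
$$

Let $j_0$ be the least integer with $2^{-j_0\gamma}\le\epsilon$, and put $\widetilde f=\widetilde f_{S,j_0}$. Note that $2^{j_0|S|}\le Cm\epsilon^2$.

**Links and strata.** Carry out the following construction for every coordinate set $V$, with $U=S\cap V$. We have $\widetilde f_U=\widetilde f_{U,j_0}$. Where $\widetilde f_U(z)>0$, let $t(z)$ be the integer power of two with $t(z)\le\widetilde f_U(z)<2t(z)$.

For $0\le j\le J+1$, intersect each level set of $t(\cdot)$ with each dyadic cube of side $2^{-j}$ in the coordinates $U$. Apply Lemma S2 to these intersections with $K=2^{j|U|}$, ignoring null sets. This gives kernels $h_j$ and functions $\theta_j$.

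For $i\ge1$, let $\pi_i$ be the kernel of the piecewise polynomial projection at resolution $2^{-i}$ in the coordinates $V\setminus S$. Set $\pi_i=1$ if $i=0$ or $V\subset S$. Put $h_{j,i}=h_j\pi_i$, the product of the two kernels. A *link* is one of the kernels

$$
\psi=h_{j+1,0}-h_{j,0}\quad(j_0\le j\le J),\qquad\psi=h_{j,i+1}-h_{j,i}\quad(0\le i<j\le J).
$$

For the first type, set $i=0$. The *cells* of a link have side $2^{-j}$ in $U$, side $2^{-i}$ in $V\setminus S$, and side $1$ in the other coordinates. Their number is $K=2^{j|U|+i|V\setminus S|}$.

A *stratum* of the link is a set

$$
\Omega=\{z:t(z)=t,\ \max(\theta_j(z),\theta_{j+1}(z))=\theta\}\quad\text{with}\quad\tau:=t/\theta\ge T .
$$

Attach to it the numbers $\mu=m\tau/K$ and $a=K^{-1/\kappa'}/\tau$.

For $z\in\Omega$, the function $\psi(z,\cdot)$ is supported in the intersection of the cell of $z$ and the level set of $z$. By Lemma S2, for every cell $Q$,

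$$
\int|\psi(z,z')|\,dz'\le C,\qquad|\psi(z,\cdot)|\le C\theta K,\qquad|\Omega\cap Q|\le\frac C{\theta K}.\tag{S4}
$$

We use the same notation for the *starting kernel* $\psi=h_{j_0}$, with $(j,i)=(j_0,0)$. Its strata have $\mu\ge cT/\epsilon^2\ge L^{10}$.

**Pointwise checks.** From the checking sample, compute

$$
\xi(z)=\frac1{mt}\sum_r\psi(z,Z_r),\qquad\overline\xi(z)=\frac1{mt}\sum_r|\psi(z,Z_r)| .
$$

Each summand, including its normalization, is bounded by $C/\mu$.

Call $z$ *regular* if, for every $V$, we have $\widetilde f_U(z)>0$ and $t(z)/\theta_j(z)\ge T$ for all $j\le J+1$. A regular point *passes* if the following hold for every $V$.

- (P1) $\overline\xi(z)\le L^3(1+1/\mu)$ for every link and for the starting kernel.
- (P2) $|\xi(z)|\le L^{-2}$ for every link with $\mu\ge L^{10}$.
- (P3) $\xi(z)\ge3/4$ for the starting kernel.

**Integrated checks.** On a stratum with $\mu<L^{10}$, put $H=L^{14}/\mu$. Let $\zeta_r(z)$ be $\xi(z)$ computed from sample number $r$ and clipped to $[-H,H]$. For even $k$ with $2\le k\le L$, define

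$$
W=\theta\int_\Omega\prod_{r=1}^k\zeta_r(z)\,dz,\qquad\overline W=\theta\int_\Omega\prod_{r=1}^k|\zeta_r(z)|\,dz,\qquad\delta=H^k/K .
$$

A candidate is *accepted* if the following hold.

- (A1) For all $V,j$ with $2^{j|V|}\le m/L^2$, we have $\|\widetilde f_{V,j}-\Pi_{V,j}\widetilde f\|_\infty\le L^2\{\epsilon+(2^{j|V|}/m)^{1/2}\}$.
- (A2) The regular points that do not pass have volume at most $1/n$.
- (A3) For all the integrated statistics with $\delta\le1$, we have $\overline W\le L^{k+1}$ and $W\le(La)^k+L^{k+1}\sqrt\delta$.

Select an accepted candidate with the least $\kappa'$, and put

$$
\widehat f(z)=\widetilde f(z)\,\mathbb 1\{z\text{ passes, or }\widetilde f(z)\ge1/4\}.
$$

This function is nonnegative. Let $\widehat G_x$ have density proportional to $\widehat f(x,\cdot)$. If any step is undefined, use the uniform distribution.

## S4 Proof of Theorem 4.1

Fix $f\in\mathcal F(\beta,s,B)$, and let $S_0$ be a coordinate set of size $s+1$ such that $f$ depends only on $z_{S_0}$. The *reference candidate* has $S=S_0$ and the least grid value $\kappa'\ge\kappa$. It has $\gamma\le\beta$, and its value of $\epsilon$ is $\epsilon_*\asymp m^{-1/(2+\kappa)}$. We show below that it is accepted, so only candidates with $\epsilon\le\epsilon_*$ need to be considered.

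### Concentration

Let $\Sigma$ be a sum of independent terms, or a sum over the points of a Poisson process. Let $\overline\Sigma$ be a sum of the same kind whose terms dominate the absolute values of those of $\Sigma$ and are at most $b$. Bernstein's inequality gives, with probability at least $1-4e^{-cL^2}$,

$$
|\Sigma-\mathrm E\Sigma|+|\overline\Sigma-\mathrm E\overline\Sigma|\le L(b\,\mathrm E\overline\Sigma)^{1/2}+L^2b.\tag{S5}
$$

In particular, $\mathrm E\overline\Sigma\le2\overline\Sigma+3L^2b$ and $\overline\Sigma\le2\mathrm E\overline\Sigma+2L^2b$.

Apply (S5) to the polynomial coefficients of the pilot estimators. Outside an event of negligible probability,

$$
\|\widetilde f_{V,j}-\Pi_{V,j}f\|_\infty\le CL(2^{j|V|}/m)^{1/2}\quad\text{whenever }2^{j|V|}\le m/L^2.\tag{S6}
$$

From now on, condition on a pilot sample satisfying (S6). The numbers of candidates, links and strata are bounded by powers of $L$.

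By (S4), each $W$ and $\overline W$ is a sum over cells of independent terms bounded by $C\delta$. We may therefore assume (S5) for all these statistics.

Let $\mathcal N$ be the set of $z$ at which (S5) fails for some pair $\xi(z),\overline\xi(z)$, with $b=C/\mu$. By Fubini's theorem, $\mathrm E|\mathcal N|$ is negligible. We may thus also assume $|\mathcal N|\le1/n$.

Finally, suppose that $\mu<L^{10}$ and $\mathrm E\overline\xi(z)\le3L^3(1+1/\mu)$. Then $\mu\overline\xi(z)$ has bounded terms and mean at most $6L^{13}$. Since $1/\mu\le n^C$, integrating Bernstein's tail bound gives

$$
|\mathrm E\zeta_1(z)-\mathrm E\xi(z)|\le\mathrm E(\overline\xi(z)-H)_+\le e^{-L^2}.\tag{S7}
$$

### The reference candidate is accepted

For this candidate, Taylor's theorem and (S6) give $\|\widetilde f-f\|_\infty\le CL\epsilon$. This implies (A1). It also gives $f_U\le3t$ on every level set with $t\ge T$. Since $f$ does not depend on the coordinates $V\setminus S$, it follows that $\mathrm E\overline\xi(z)\le C$ on every stratum.

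Links of the second type have $\psi f=0$, because each $\pi_i$ integrates to one. The marginal $f_U$ is $\beta$-Hölder, so polynomial reproduction gives

$$
|h_jf(z)-f_U(z)|\le C2^{-j\beta}.\tag{S8}
$$

This bound holds for every candidate. For the reference candidate, it shows that links of the first type have $|\psi f|\le C2^{-j\gamma}\le C\min\{\epsilon,K^{-1/\kappa'}\}$. Thus every link satisfies

$$
|\mathrm E\xi(z)|\le C\min\{L^{-11},a\}.
$$

The starting kernel has $\mathrm E\xi(z)\ge1-o(1)$. By (S5), every regular point outside $\mathcal N$ passes, so (A2) holds.

Since $\theta|\Omega|\le C$, independence of the samples and (S7) give

$$
\mathrm E\overline W\le C^{k+1}\le L^k,\qquad\mathrm EW\le C(Ca+e^{-L^2})^k\le(La)^k .
$$

The last inequality uses $a\ge n^{-C}$. Now (S5) gives (A3).

### Accuracy of the selected candidate

Let $\Pi$ and $\Pi_*$ be the projections of the selected and reference candidates. We have $\Pi_*f=f+O(\epsilon_*)$. Use (A1) with $\Pi_*$, together with (S6) and commutation. Up to errors $O(L^2\epsilon_*)$ in the supremum norm, this gives

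$$
f\approx\Pi_*\Pi f=\Pi\Pi_*f\approx\Pi f\approx\widetilde f .
$$

Hence $\|\widetilde f-f\|_\infty\le CL^2\epsilon_*$, and the same bound holds for all marginals. In particular, $\int\widehat f(x,y)\,dy\ge1/2$ for every $x$, and $f>0$ wherever $\widetilde f\ge1/4$.

Fix $V$. For each level $t\ge T$ and each $j$, Lemma S2 shows that the points with $t/\theta_j<T$ have volume at most $CT/t$. The set where regularity fails for $V$ depends only on $z_U$. Its probability under $f$ is therefore at most

$$
CL^2\epsilon_*+2T+\sum_{t\ge T}\sum_{j\le J+1}2t\cdot\frac{CT}t=\widetilde O(\epsilon_*).
$$

With (A2), this gives $\|\widehat f-f\|_1=\widetilde O(\epsilon_*)$. Normalization in $y$ at most doubles this error. The generator is thus $\kappa_0$-adaptive.

### Leakage of the selected candidate

The mass generated on $\{f=0\}$ is at most $2\int_{\{f=0\}}\widehat f$. The expected contribution of $\mathcal N$ is negligible. It remains to consider passing points $z\notin\mathcal N$ with $f(z)=0$.

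Take $V=S_0$ and $U=S\cap S_0$. Since $\Pi_{S,j_0}f=\Pi_{U,j_0}f$, (S6) gives $|\widetilde f-\widetilde f_U|\le CL\epsilon$. At such a point, $t=t(z)$ therefore satisfies $t\le1$ and $\widehat f(z)\le3t$.

Points with $t\le m^{-2/(2+\kappa)}$ contribute at most $3m^{-2/(2+\kappa)}$ to the integral. As $t\ge T$, they can exist only if $\kappa>2+2\kappa_0$. In that case this is the required order, by Lemma 2.1.

*Every remaining zero has a large link.* Let $j_*$ be the least integer with $2^{-j_*\beta}\le t/L$. Then

$$
2^{j_*(s+1)}\le C(L/t)^\kappa\le m^2,
$$

so $1\le j_*\le J$. Follow links from $h_{\min(j_0,j_*),0}$ to $h_{j_*,0}$, and then to $h_{j_*,j_*}$.

By (P1) and (S5), all links and the starting kernel satisfy $\mathrm E\overline\xi(z)\le3L^3(1+1/\mu)$. If $\mu\ge L^{10}$, it follows that $|\xi(z)-\mathrm E\xi(z)|\le L^{-2}$.

By (P3), the first kernel of the path, applied to $f$, has value at least $t/2$ at $z$. If $j_*<j_0$, this also uses (S8) at $j_0$ and $j_*$. The last kernel reproduces polynomials in $z_{S_0}$ at resolution $2^{-j_*}$, so its value is $f(z)+O(t/L)=O(t/L)$.

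The path has at most $2J$ links, so one of them has $|\mathrm E\xi(z)|\ge c/L$. By (P2), that link has $\mu<L^{10}$. Using (S7), we conclude that it satisfies

$$
|\mathrm E\zeta_1(z)|\ge c/L,\qquad\mu<L^{10},\qquad K\le C(L/\tau)^\kappa.\tag{S9}
$$

*Proof of (i).* If $\kappa\le\kappa_0+1$, then $m\epsilon^{1+\kappa}\ge1$. The last inequality in (S9) gives

$$
\mu\ge cL^{-\kappa}mT^{1+\kappa}\ge cL^{11},
$$

which contradicts $\mu<L^{10}$. There are no remaining zeros, and the leakage is negligible.

*Proof of (ii).* Fix a link and a stratum that satisfy the last two inequalities in (S9). Put

$$
D=t\,\big|\{z\in\Omega:|\mathrm E\zeta_1(z)|\ge c/L\}\big| .
$$

The number of such pairs is bounded by a power of $L$. It therefore suffices to prove $D=\widetilde O(n^{-\lambda(\kappa_0,\kappa)})$.

By (S4), $D\le C\tau$. For a fixed even $k\ge2$ with $\delta\le1$, (A3) and (S5) give $\mathrm E\overline W\le3L^{k+1}$, and then

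$$
\theta\int_\Omega\{\mathrm E\zeta_1(z)\}^k\,dz=\mathrm EW\le(La)^k+2L^{k+1}\sqrt\delta .
$$

The integrand is nonnegative, so Markov's inequality yields

$$
D=\widetilde O\big(\tau\{a^k+\mu^{-k/2}K^{-1/2}\}\big).\tag{S10}
$$

If $\delta>1$, the same bound follows from $D\le C\tau\le C\tau\sqrt\delta$.

Let $K'=\max\{K,m\tau\}$, so that $K\le K'\le L^{10}K$. By (S9), $m\tau\le K'\le CL^{10+\kappa}\tau^{-\kappa}$, and hence $\tau\le m^{-c}$. Define $p$ and $q$ by

$$
\tau=m^{-1/(2+p)},\qquad K'=\tau^{-q}.
$$

Then $p\ge\kappa'\ge\kappa_0$ and $1+p\le q\le\kappa+O(\log L/L)$. With $u=q-1-p$, we have

$$
a=\widetilde O\big(\tau^{(1+u)/p}\big),\qquad\mu^{-k/2}K^{-1/2}=\widetilde O\big(\tau^{(q-ku)/2}\big).
$$

Choose a maximizer $k$ in (1), which by Section S1 can be taken bounded. Use (S10) if $k\ge2$, and $D\le C\tau$ if $k=0$. In both cases,

$$
D=\widetilde O\big(\tau^{1+w(p,q)}\big)=\widetilde O\big(m^{-\{1+w(p,q)\}/(2+p)}\big).
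$$

The point $(p,q)$ is within $O(\log L/L)$ of the feasible set in (2), and the objective is Lipschitz. Since $m\asymp n/L$, it follows that $D=\widetilde O(n^{-\lambda(\kappa_0,\kappa)})$. ∎
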